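# A Short Proof of the Generalization Bound for Coupled Nonlinear Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Rademacher complexity bound of Mohri, Rostamizadeh and Storcheus for coupled nonlinear dimensionality reduction. The proof absorbs the projection into the weight vector, diagonalizes the $p$ base kernel matrices, and bounds a maximum of $pm$ Rademacher sums, where $m$ is the sample size. It needs no perturbation theory, no concentration of covariance operators and no independence of the kernels. The resulting bound, $\sqrt{2\log(2pm)/m}$, holds for every sample and is smaller than the first of the two terms in the original bound. Separately, we show that the same computation in another basis gives $2\sqrt{\Lambda_{(r)}\log(2pr)/m}$ with high probability, where $\Lambda_{(r)}$ bounds the Ky Fan $r$-norm. Neither bound involves an eigengap.

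## 1 Introduction

Nonlinear dimensionality reduction is often run before a classifier is trained, and many of its standard methods amount to kernel principal component analysis (KPCA) with a particular kernel (Ham et al., 2004). A kernel chosen without looking at the labels can discard the directions that the classifier needs. Mohri, Rostamizadeh and Storcheus (2015a), referred to below as MRS, therefore proposed to learn the kernel, its KPCA projection and the classifier together. Their main theorem bounds the empirical Rademacher complexity of the resulting hypothesis set. How much does one need to know about the projection to prove it?

The proof of MRS studies the projection closely. It replaces the projection computed from unlabeled data by the one computed from the labeled sample, using concentration of covariance operators (Shawe-Taylor and Cristianini, 2003) and an eigenspace perturbation theorem (Zwald and Blanchard, 2006). It transfers a spectral constraint between the samples by the Hoffman–Wielandt inequality. It then expands the new projection in eigenfunctions, applies the maximal inequality of Massart (2000), and controls the replacement error by a theorem of Cortes et al. (2010). A workshop version (Mohri et al., 2015b) announces the same rate, and we know of no independent proof. Guarantees for related scenarios without a learned kernel are due to Mosci et al. (2007) and Gottlieb et al. (2013).

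We show that it is enough to know that an orthogonal projection does not increase norms. Of the tools just listed, only Massart's inequality remains, and we include its proof.

The ingredients are not new. Taking a maximum over eigenvectors of the kernel matrices and applying Massart's inequality is the last step of Lemma 3.2 of MRS. For learning kernels without projection, bounds of order $\sqrt{\log(2p)/m}$ are known from moment or concentration inequalities (Cortes et al., 2010; Kloft and Blanchard, 2011; Maurer et al., 2014), though we do not use them. Our contribution is to observe that the last step of MRS applies directly to the unprojected features, where it proves the whole theorem.

Section 2 fixes the setting, and Section 3 contains the complete proof. Section 4, which the main theorem does not need, derives a bound proportional to $\sqrt{\Lambda_{(r)}}$. Section 5 discusses the eigengap and the normalization of the feature map.

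## 2 Learning scenario

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be an i.i.d. sample from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$, and let $U$ be an i.i.d. sample of $u$ points from its marginal on $\mathcal X$. Let $K_1,\dots,K_p$ be positive semidefinite symmetric kernels with $K_k(x,x)\le 1$ for all $x$. The kernel matrices $\mathbf K_k=[K_k(x_i,x_j)]_{i,j\le m}$ then satisfy $\operatorname{Tr}\mathbf K_k\le m$. Eigenvalues $\lambda_j(\cdot)$ are listed in non-increasing order.

Each weight vector $\boldsymbol\mu\ge 0$ determines a Hilbert space $\mathbb H$ and a feature map $\Phi\colon\mathcal X\to\mathbb H$ for the combined kernel:
$$
\langle\Phi(x),\Phi(x')\rangle=\sum_{k=1}^p\mu_kK_k(x,x'). \tag{1}
$$
Let $C_U$ be the sum of the empirical covariance operators of the kernels $\mu_kK_k$ on $U$, and let $\Pi_U$ be the orthogonal projection onto its top $r$ eigenfunctions. All of $\mathbb H$, $\Phi$, $C_U$ and $\Pi_U$ depend on $\boldsymbol\mu$. Given $\Lambda_{(r)}\ge0$ and $\nu>0$, the weights range over
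$$
\mathcal M=\Big\{\boldsymbol\mu\ge0:\ \sum_{j=1}^r\lambda_j(C_U)\le\Lambda_{(r)},\quad \|\boldsymbol\mu\|_1\le1,\quad \sum_{k=1}^p\frac1{\mu_k}\le\nu\Big\},
$$
which we assume to be non-empty. The hypothesis set is
$$
H=\big\{x\mapsto\langle w,\Pi_U\Phi(x)\rangle:\ \|w\|\le1,\ \boldsymbol\mu\in\mathcal M\big\}.
$$
We also use the corresponding set without projection, which depends on neither sample:
$$
H_0=\big\{x\mapsto\langle w,\Phi(x)\rangle:\ \|w\|\le1,\ \boldsymbol\mu\ge0,\ \|\boldsymbol\mu\|_1\le1\big\}.
$$

Finally, let $C_k=\mathbb E_x[K_k(x,\cdot)\otimes K_k(x,\cdot)]$ be the covariance operator on the reproducing kernel Hilbert space $\mathbb H_k$ of $K_k$. For $\delta\in(0,1)$, the constants of MRS are
$$
\Delta_r=\min_k\big(\lambda_r(C_k)-\lambda_{r+1}(C_k)\big),\qquad
\kappa=4\Big(1+\sqrt{\tfrac12\log(2p/\delta)}\Big),\qquad \eta_0=\tfrac{23}{22}.
$$

## 3 Generalization bound

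With $\boldsymbol\sigma$ uniform on $\{-1,+1\}^m$, the empirical Rademacher complexity is
$$
\widehat{\mathfrak R}_S(H)=\frac1m\,\mathbb E_{\boldsymbol\sigma}\Big[\sup_{h\in H}\sum_{n=1}^m\sigma_nh(x_n)\Big].
$$
The main theorem of MRS (their Theorem 3.3) states that if $m<u$ and $\sqrt m>2\kappa/\Delta_r$, then with probability at least $1-\delta$,
$$
\widehat{\mathfrak R}_S(H)\le\frac1{\sqrt m}\left(\sqrt{2(\Lambda_{(r)}+\kappa)\log(2pm)}+\frac{8\kappa\nu\sqrt{\eta_0e\lceil\log p\rceil}}{\Delta_r}\right). \tag{2}
$$
We prove it from one elementary lemma.

**Lemma 3.1** (Massart, 2000). *If $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^m$ are unit vectors and $Z=\max_i|\mathbf v_i^\top\boldsymbol\sigma|$, then $\mathbb E Z\le\sqrt{2\log(2N)}$.*

**Proof.** For $t>0$, Jensen's inequality and $\cosh a\le e^{a^2/2}$ give
$$
e^{t\,\mathbb EZ}\le\sum_{i=1}^N\mathbb E\big[e^{t\mathbf v_i^\top\boldsymbol\sigma}+e^{-t\mathbf v_i^\top\boldsymbol\sigma}\big]
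=2\sum_{i=1}^N\prod_{n=1}^m\cosh\big(t[\mathbf v_i]_n\big)\le2Ne^{t^2/2}.
$$
Take logarithms and set $t=\sqrt{2\log(2N)}$. ∎

**Theorem 3.2.** *For all samples $S$ and $U$, we have $H\subseteq H_0$ and*
$$
\widehat{\mathfrak R}_S(H)\le\widehat{\mathfrak R}_S(H_0)\le\sqrt{\frac{2\log(2pm)}{m}}. \tag{3}
$$
*In particular, (2) always holds, even with its second term deleted.*

**Proof.** Since $\langle w,\Pi_U\Phi(x)\rangle=\langle\Pi_Uw,\Phi(x)\rangle$ and $\|\Pi_Uw\|\le\|w\|$, we have $H\subseteq H_0$.

Let $\mathbf v_{k,1},\dots,\mathbf v_{k,m}$ be an orthonormal eigenbasis of $\mathbf K_k$, and put $Z=\max_{k,j}|\mathbf v_{k,j}^\top\boldsymbol\sigma|$, which does not depend on $\boldsymbol\mu$. For every $h\in H_0$, the Cauchy–Schwarz inequality and (1) give
$$
\begin{aligned}
\Big(\sum_{n}\sigma_nh(x_n)\Big)^2
&\le\Big\|\sum_n\sigma_n\Phi(x_n)\Big\|^2
=\sum_k\mu_k\,\boldsymbol\sigma^\top\mathbf K_k\boldsymbol\sigma\\
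&=\sum_{k,j}\mu_k\lambda_j(\mathbf K_k)(\mathbf v_{k,j}^\top\boldsymbol\sigma)^2
\le Z^2\sum_k\mu_k\operatorname{Tr}\mathbf K_k\le mZ^2 .
\end{aligned}
$$
Hence $\widehat{\mathfrak R}_S(H_0)\le\mathbb EZ/\sqrt m$, and Lemma 3.1 with $N=pm$ gives (3). Since $\Lambda_{(r)}+\kappa\ge4$, the right side of (3) is at most half the first term of (2). ∎

This completes the proof of the main theorem. To pass to the generalization error we use, as MRS do, the standard margin bound (Koltchinskii and Panchenko, 2002; in this form, Mohri et al., 2018, Theorem 5.8). Write $R(h)=\Pr[yh(x)\le0]$, and let $\widehat R_{S,\rho}(h)$ be the proportion of indices $n$ with $y_nh(x_n)<\rho$. For a fixed class $G$ and a fixed $\rho>0$, with probability at least $1-\delta$, every $h\in G$ satisfies
$$
R(h)\le\widehat R_{S,\rho}(h)+\frac2\rho\widehat{\mathfrak R}_S(G)+3\sqrt{\frac{\log(2/\delta)}{2m}}.
$$
Taking $G=H_0$ and applying Theorem 3.2 yields the following.

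**Theorem 3.3.** *Fix $\rho>0$. With probability at least $1-\delta$, every $h\in H$ satisfies*
$$
R(h)\le\widehat R_{S,\rho}(h)+\frac2\rho\sqrt{\frac{2\log(2pm)}m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.
$$

This implies Theorem 3.4 of MRS, which has the right side of (2) in place of that of (3), and $\log(4p/\delta)$ in place of $\log(2/\delta)$.

## 4 Dependence on the Ky Fan norm

The proof above could ignore the Ky Fan constraint because $\Lambda_{(r)}$ enters (2) only through $\Lambda_{(r)}+\kappa$, which is never small. MRS summarize their result as the rate $\widetilde O(\sqrt{\Lambda_{(r)}/m})$, so it is natural to ask for a bound that vanishes with $\Lambda_{(r)}$. The same computation provides one when it is carried out in the eigenbasis of $C_U$.

In this section only, we assume the orthogonal decomposition with which MRS work for linearly independent kernels:
$$
\mathbb H=\bigoplus_k\mathbb H_k,\qquad
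\Phi(x)=\big(\sqrt{\mu_k}\,K_k(x,\cdot)\big)_k,\qquad
C_U=\bigoplus_k\mu_kC_{U,k}. \tag{4}
$$
Here $C_{U,k}$ and $C_{S,k}$ denote the averages of $K_k(x,\cdot)\otimes K_k(x,\cdot)$ over $U$ and $S$. As usual, the kernels are measurable and the spaces $\mathbb H_k$ are separable.

Let $e_{k,1},\dots,e_{k,r}$ be orthonormal eigenfunctions of $C_{U,k}$ for its top eigenvalues $\lambda_{k,j}=\lambda_j(C_{U,k})$. They do not depend on $\boldsymbol\mu$. By (4), $\Pi_U$ projects onto the span of $\{e_{k,j}:(k,j)\in I_{\boldsymbol\mu}\}$, where $I_{\boldsymbol\mu}$ indexes the $r$ largest numbers $\mu_k\lambda_{k,j}$. Ties, which MRS exclude, may be broken by any choice among these indices. The Ky Fan constraint becomes $\sum_{(k,j)\in I_{\boldsymbol\mu}}\mu_k\lambda_{k,j}\le\Lambda_{(r)}$.

As in the analysis of KPCA by Shawe-Taylor et al. (2005), we control the variance that these directions capture on other data, which does not require the directions to converge. We use the following standard estimate (Shawe-Taylor and Cristianini, 2003), proved in the appendix.

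**Lemma 4.1.** *If $u\ge m$, then with probability at least $1-\delta$, the operator norms $\|C_{S,k}-C_k\|$ and $\|C_{U,k}-C_k\|$ are at most $\kappa/(2\sqrt m)$ for all $k$.*

**Theorem 4.2.** *Assume (4), and let $\lambda_*=\min_k\lambda_r(C_k)>0$. If $u\ge m$ and $\sqrt m\ge2\kappa/\lambda_*$, then with probability at least $1-\delta$,*
$$
\widehat{\mathfrak R}_S(H)\le2\sqrt{\frac{\Lambda_{(r)}\log(2pr)}{m}}.
$$

Since $\lambda_*\ge\Delta_r$, the sample size conditions of MRS imply those of this theorem.

**Proof.** Put
$$
s_{k,j}=\langle e_{k,j},C_{S,k}e_{k,j}\rangle=\frac1m\sum_ne_{k,j}(x_n)^2 .
$$
On the event of Lemma 4.1, both $C_{S,k}$ and $C_{U,k}$ are within $\lambda_*/4$ of $C_k$. Weyl's inequality for compact positive operators, $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$, gives $\lambda_{k,j}\ge\frac34\lambda_*$ for $j\le r$. Therefore
$$
s_{k,j}\le\lambda_{k,j}+\|C_{S,k}-C_{U,k}\|\le\lambda_{k,j}+\tfrac12\lambda_*\le\tfrac53\lambda_{k,j}.
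$$
Write $(e_{k,j}(x_n))_{n\le m}=\sqrt{ms_{k,j}}\,\mathbf a_{k,j}$ with $\mathbf a_{k,j}$ a unit vector, and let $Z=\max_{k\le p,\,j\le r}|\mathbf a_{k,j}^\top\boldsymbol\sigma|$. For every $h\in H$,
$$
\Big(\sum_n\sigma_nh(x_n)\Big)^2\le\Big\|\Pi_U\sum_n\sigma_n\Phi(x_n)\Big\|^2
=m\sum_{(k,j)\in I_{\boldsymbol\mu}}\mu_ks_{k,j}(\mathbf a_{k,j}^\top\boldsymbol\sigma)^2\le\tfrac53\,m\Lambda_{(r)}Z^2 .
$$
Lemma 3.1 with $N=pr$ gives $\widehat{\mathfrak R}_S(H)^2\le\frac{10}3\Lambda_{(r)}\log(2pr)/m$, which implies the claim. ∎

This bound has the same dependence on $\Lambda_{(r)}$ and $m$ as the lower bound $\sqrt{\Lambda_{(r)}/(2m)}$ that MRS exhibit for particular samples in their Theorem 4.1.

## 5 Discussion

MRS motivate the eigengap, and the constraint $\sum_k1/\mu_k\le\nu$, by the instability of spectral projections when eigenvalues are close. That instability matters to an argument that compares two projections. Our proofs make no such comparison, so neither $\Delta_r$ nor $\nu$ appears in our bounds. Theorems 3.2 and 3.3 in fact hold for any orthogonal projection, including one chosen using the labels.

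One point of normalization deserves mention. MRS write the feature map of $\mu_kK_k$ as $\sqrt{\mu_k}K_k(x,\cdot)$. This agrees with (1), which their own proof uses, when it is measured in the norm of $\mathbb H_k$. If it is measured instead in the reproducing norm of $\mu_kK_k$, the weights cancel, and the sum of the $p$ feature maps satisfies only $\|\Phi(x)\|^2\le p$. Inequality (2) holds under that reading too. By Cauchy–Schwarz and Jensen,
$$
\widehat{\mathfrak R}_S(H)\le\frac1m\,\mathbb E\Big(\sum_k\boldsymbol\sigma^\top\mathbf K_k\boldsymbol\sigma\Big)^{1/2}\le\sqrt{\frac pm},
$$
because the norm on a sum of reproducing spaces satisfies $\|\sum_kf_k\|^2\le\sum_k\|f_k\|^2$, with each $f_k$ measured in its own space (Aronszajn, 1950, Section 6). For $p=1$ this bound is below the first term of (2). For $p\ge2$ it is below the second, since $\nu\ge p$ and $\Delta_r\le1$.

## 6 Conclusion

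The generalization guarantee for coupled nonlinear dimensionality reduction follows from the contractivity of projections, a trace bound and Massart's inequality. The complexity bound obtained this way holds for every sample and has no eigengap term. Repeating the computation in the eigenbasis of the unlabeled sample gives a bound proportional to the square root of the Ky Fan parameter.

## A Proof of Lemma 4.1

Fix $k$ and one of the two samples, of size $n\ge m$. The operators $\xi_i=K_k(x_i,\cdot)\otimes K_k(x_i,\cdot)$ at its points are i.i.d., have mean $C_k$, and have Hilbert–Schmidt norm $K_k(x_i,x_i)\le1$. Let
$$
F=\Big\|\frac1n\sum_i\xi_i-C_k\Big\|_{\mathrm{HS}}.
$$
Independence gives $\mathbb EF\le(\mathbb EF^2)^{1/2}\le1/\sqrt n$.

McDiarmid's inequality (1989) states that a function of $n$ independent variables, which changes by at most $c$ when one variable is changed, exceeds its mean by $t$ with probability at most $e^{-2t^2/(nc^2)}$. Here $c=2/n$. Thus, except with probability $\delta/(2p)$,
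$$
F\le\frac{1+\sqrt{2\log(2p/\delta)}}{\sqrt n}\le\frac{\kappa}{2\sqrt m}.
$$
The operator norm is at most the Hilbert–Schmidt norm, so a union bound over the $p$ kernels and the two samples proves the lemma. ∎
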